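\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\pr}{\mathrm{pr}}

\title{Comparing the bottleneck and interleaving distances of Reeb graphs
using a splitting lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the extended-persistence pseudometric between Reeb
graphs is at most twice their interleaving distance, with constant $1$ for the
$H_0$-related diagrams, and that both constants are sharp. An interleaving makes
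the long loops of one graph an approximate retract of the extended persistence
module of the other. Such a retract has a complement, with no loss in the
constant, so ordinary one-parameter stability applies. The proof needs no
smoothed graphs, genericity, block decompositions or Hall-type rank estimates.
We also give a single short proof of the intrinsic and extrinsic sampling bounds
that are combined with this inequality to build confidence regions.
\end{abstract}

\section{Introduction}

The Reeb graph of a real-valued function is obtained by collapsing each
component of each level set to a point. Two such graphs can be compared as
whole objects, by the interleaving distance $d_I$ of de Silva, Munch and
Patel~\cite{dSMP}, or feature by feature, by the bottleneck pseudometric
$d_\Delta$ between their extended persistence diagrams.

Pegoraro, Conforti and Carri\`ere~\cite{PCC1} construct confidence regions for
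a Reeb graph in the distance $d_I$. They turn these into statements about
individual branches and loops through their comparison theorem
\cite[Theorem~3.1]{PCC1}:
\[
d_\Delta(R,S)\le 2\,d_I(R,S),
\]
where the constant $2$ is sharp and improves to $1$ for the diagrams $\Ord_0$,
$\Ext_0$ and $\Rel_1$. The difficulty lies in the loop diagram $\Ext_1$. Two
nearby Reeb graphs can have different first Betti numbers, and then their
extended persistence modules of degree one are not close in the interleaving
sense. The usual stability theorem therefore says nothing useful about that
pair of modules. This article constructs another pair to which it applies.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the comparison theorem for all finite Reeb graphs, connected or
not, including sharpness (Theorem~\ref{thm:main}). Beyond basic homology and
the existence of barcodes, the only input is algebraic stability for
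one-parameter modules of finite type, which \cite{PCC1} already uses for the
$H_0$-related diagrams. The new step is to reduce the loop diagram to that same
theorem by an approximate splitting lemma (Lemma~\ref{lem:split}).
\item Independently, we prove the other two deterministic theorems of
\cite{PCC1}, the intrinsic and extrinsic bounds for the PL--Reeb estimator, by
one argument with two explicit maps (Theorem~\ref{thm:pl}).
\end{itemize}

\paragraph{Related work.}
The proof in \cite{PCC1} follows adapted cycle bases through smoothed Reeb
graphs. It uses a formula for the barcode of a smoothing, two triangularity
arguments and Hall's theorem, and it removes a genericity assumption by
perturbation in the functional distortion distance. A revised
version~\cite{PCC2} retains a geometric proof in an appendix, describes a linear
transport of long cycles, and points out that the inequality also follows from
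earlier work. That earlier route passes to two-parameter interlevel modules,
decomposes them into blocks and separates the block types, following Botnan and
Lesnick~\cite{BoL}. It then applies Bjerkevik's stability theorem for
triangle-decomposable modules~\cite{Bje}, which is again proved by triangular
matrices and Hall's theorem, and translates back to extended
persistence~\cite{CdSM}. The sharp constant is thus due to Bjerkevik. None of
these steps is needed below.

Several of our ingredients have precedents. Lemma~\ref{lem:maps}, which
replaces an interleaving by continuous maps, comes from Bauer, Munch and
Wang~\cite{BMW}; see also \cite[proof of Theorem~26]{BBF}. The observation that
a round trip changes a cycle only by thin cycles was used by Bauer, Ge and
Wang~\cite{BGW} for the functional distortion distance. Usher~\cite{Ush} proves
a one-sided stability theorem for approximate retracts of filtered cospans.
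Ambrosioni, Biran and Cornea~\cite{ABC} obtain complements of approximate
retracts in triangulated persistence categories, with the parameter doubled.
The complement in Lemma~\ref{lem:split} keeps the parameter unchanged, and it is
closely related to the image formula for interpolating modules in~\cite{CdSGO}.
The final merging of two injections is the classical argument of
Cantor--Bernstein and Mendelsohn--Dulmage~\cite{MD}, also used in~\cite{Bje}.
The constants in Theorem~\ref{thm:pl} are those of~\cite{PCC2}, where they are
deduced from a general criterion for covers.

\paragraph{Outline.}
Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:comparison} proves the comparison theorem.
Section~\ref{sec:pl}, which does not depend on it, treats the estimators.

\section{Background}\label{sec:background}

\subsection{Reeb graphs}

A \emph{Reeb graph} $(R,f)$ is a finite graph $R$ with a continuous height
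function $f$ that is strictly monotone on each edge. For any space $X$ with a
continuous height function $f$, write $X_I=f^{-1}(I)$, and define $X_{\le t}$
and $X_{\ge t}$ similarly. The \emph{Reeb cosheaf} $\mathcal F_{(X,f)}$ sends an
open interval $I$ to the set $\pi_0(X_I)$ of path components. We write $[x]$ for
the component of $x$. A constructible $\R$-space has the same cosheaf as its
Reeb graph, up to isomorphism~\cite{dSMP}.

For $I=(s,t)$, put $I^\varepsilon=(s-\varepsilon,t+\varepsilon)$. An
\emph{$\varepsilon$-interleaving} of $(X,f)$ and $(Y,g)$, or of their cosheaves,
is a family of maps
\[
\alpha_I\colon\pi_0(X_I)\to\pi_0(Y_{I^\varepsilon}),\qquad
\beta_I\colon\pi_0(Y_I)\to\pi_0(X_{I^\varepsilon}),
\]
natural in $I$, such that $\beta_{I^\varepsilon}\alpha_I[x]=[x]$ and
$\alpha_{I^\varepsilon}\beta_I[y]=[y]$ over $I^{2\varepsilon}$. The distance
$d_I$ is the infimum of the $\varepsilon\ge0$ for which one exists.

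\subsection{Persistence modules}

Fix a coefficient field. A \emph{module} $P$ is a functor $t\mapsto P_t$ from
$(\R,\le)$ to finite-dimensional vector spaces. We require that $P_t=0$ for
large $|t|$, and that $P_s\to P_t$ is an isomorphism whenever $(s,t]$ avoids a
certain finite set. This class is closed under shifts, finite direct sums and
images of morphisms. Each module is a finite direct sum of interval modules on
intervals $[u,v)$. These intervals, its \emph{bars}, are unique as a multiset.

An \emph{$\varepsilon$-morphism} $P\to Q$ is a natural family of linear maps
$P_t\to Q_{t+\varepsilon}$. With $\varepsilon$ fixed, let $\sigma$ denote the
$2\varepsilon$-morphism of any module to itself given by its structure maps. By
naturality, $\sigma$ commutes with every $\varepsilon$-morphism. An
\emph{$\varepsilon$-interleaving} of $P$ and $Q$ is a pair of
$\varepsilon$-morphisms between them whose two composites equal $\sigma$.

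\begin{thm}[Algebraic stability \cite{CCGGO,BaL}]\label{thm:ast}
If two modules are $\varepsilon$-interleaved, there is a partial matching of
their bars in which every bar longer than $2\varepsilon$ is matched, and
corresponding endpoints of matched bars differ by at most $\varepsilon$.
\end{thm}

For an elementary proof in this finite setting, see \cite[Theorem~5.1]{Moy}.

\subsection{Extended persistence}

We recall the diagrams of~\cite{CEH}. Adding a constant to $f$ only translates
them, so it suffices to describe them when $f<0$. The \emph{extended persistence
module} of degree $k$ is then
\[
E^k(R)_t=H_k(R_{\le t},R_{\ge -t}).
\]
This is $H_k(R_{\le t})$ for $t\le0$ and $H_k(R,R_{\ge-t})$ for $t\ge0$. In
particular $E^k(R)_0=H_k(R)$. The endpoints of its bars are heights of vertices,
up to sign. A bar $[u,v)$ contributes the point $(-|u|,-|v|)$ to
\[
\Ord_k(R)\ \text{ if } v<0,\qquad
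\Ext_k(R)\ \text{ if } u<0<v,\qquad
\Rel_k(R)\ \text{ if } 0<u.
\]
We call the bar \emph{ordinary}, \emph{extended} or \emph{relative} accordingly.
Thus $\Ord_k$ records the finite bars of sublevel persistence, and a point
$(b,d)\in\Ext_1(R)$, for which $b>d$, corresponds to the bar $[b,-d)$.

The bottleneck distance $d_B$ is the minimum, over partial matchings of two
diagrams, of the largest cost incurred. A matched pair costs its
$\ell^\infty$-distance and an unmatched point $(b,d)$ costs $|b-d|/2$. Finally,
\[
d_\Delta(R,S)=\max\bigl\{d_B(D(R),D(S)) : D\in\{\Ord_0,\Ext_0,\Rel_1,\Ext_1\}\bigr\}.
\]
The same notation is used for the associated cosheaves.

\section{Comparing \texorpdfstring{$d_\Delta$ with $d_I$}{the two distances}}
\label{sec:comparison}

Let $(R,f)$ and $(S,g)$ be Reeb graphs with $d_I(R,S)<\infty$, and fix
$\varepsilon>d_I(R,S)$. After subtracting the same constant from $f$ and $g$, we
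may assume that $f,g<-2\varepsilon$. Then no bar of $E^k(R)$ or $E^k(S)$ has an
endpoint in $[-2\varepsilon,2\varepsilon]$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Every extended bar is longer than $2\varepsilon$. Two bars whose
corresponding endpoints differ by at most $\varepsilon$ have the same type, and
their points are at $\ell^\infty$-distance at most $\varepsilon$.
\end{itemize}

\subsection{Interleavings and continuous maps}

\begin{lem}[Continuous representatives \cite{BMW,BBF}]\label{lem:maps}
There are continuous maps $\varphi\colon R\to S$ and $\psi\colon S\to R$ with
$|g\varphi-f|\le\varepsilon$ and $|f\psi-g|\le\varepsilon$, such that every
$x\in R$ is joined to $\psi\varphi(x)$ by a path $c_x$ whose heights stay within
$2\varepsilon$ of $f(x)$. The same holds for every $y\in S$ and
$\varphi\psi(y)$.
\end{lem}

\begin{proof}
Choose an $\varepsilon_0$-interleaving $(\alpha,\beta)$ with
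$\varepsilon_0<\varepsilon$. Put $\eta=\varepsilon-\varepsilon_0$, and write
$(t\pm r)$ for $(t-r,t+r)$. Subdivide $R$ so that each closed edge $e$ lies over
an open interval $I_e$ of length less than $\eta$. For each vertex $v$, let $J$
be the intersection of $(f(v)\pm\eta)$ with the intervals $I_e$ of the incident
edges, and choose a point $\varphi(v)\in\alpha_J[v]$. By naturality, both ends
of an edge $e$ are sent into the path-connected set $\alpha_{I_e}[e]$. Extend
$\varphi$ over $e$ by a path in that set. By naturality again,
\[
\varphi(x)\in\alpha_I[x]\qquad\text{whenever } I\supseteq(f(x)\pm\eta).
\]
In particular $|g\varphi-f|<\varepsilon$. Construct $\psi$ from $\beta$ in the
same way.

Now let $I=(f(x)\pm2\eta)$. Then $I^{\varepsilon_0}$ contains
$(g\varphi(x)\pm\eta)$, so
\[
\psi\varphi(x)\in\beta_{I^{\varepsilon_0}}[\varphi(x)]
=\beta_{I^{\varepsilon_0}}\alpha_I[x].
\]
The last set is the path component of $x$ over
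$I^{2\varepsilon_0}=(f(x)\pm2\varepsilon)$, which gives $c_x$. The statement for
$y$ is symmetric.
\end{proof}

The map $\varphi$ sends the pair $(R_{\le t},R_{\ge-t})$ into
$(S_{\le t+\varepsilon},S_{\ge-t-\varepsilon})$, and similarly for $\psi$. We
therefore have $\varepsilon$-morphisms
\[
\varphi_*\colon E^k(R)\to E^k(S),\qquad \psi_*\colon E^k(S)\to E^k(R).
\]

\subsection{The \texorpdfstring{$H_0$}{H0}-related diagrams}

\begin{prop}\label{prop:H0}
For $D\in\{\Ord_0,\Ext_0,\Rel_1\}$, one has $d_B(D(R),D(S))\le\varepsilon$.
\end{prop}

\begin{proof}
The space $E^0(R)_t$ is spanned by the classes of points $x\in R_{\le t}$, and
$c_x$ lies in $R_{\le t+2\varepsilon}$. Hence $\psi_*\varphi_*=\sigma$ in degree
zero, and likewise $\varphi_*\psi_*=\sigma$. By Theorem~\ref{thm:ast} and $(*)$,
there is a matching of bars that preserves types and moves points by at most
$\varepsilon$. It covers all extended bars, and all ordinary bars longer than
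$2\varepsilon$. This proves the claim for $\Ord_0$ and $\Ext_0$.

For $t\ge0$, the exact sequence of the pair gives a natural isomorphism
\[
\operatorname{coker}\bigl(H_1(R)\to H_1(R,R_{\ge-t})\bigr)
\cong\ker\bigl(H_0(R_{\ge-t})\to H_0(R)\bigr).
\]
The bars of the left side are the relative bars of $E^1(R)$. Those of the right
side are the finite bars of the degree-zero sublevel persistence of $-f$. Thus
$\Rel_1(R,f)=-\Ord_0(R,-f)$. Negating both height functions preserves $d_I$, so
the claim for $\Rel_1$ follows from the claim for $\Ord_0$.
\end{proof}

\begin{rem}[Merge trees]
The paths $c_x$ show equally that $\varphi$ and $\psi$ interleave the merge
trees $t\mapsto\pi_0(R_{\le t})$ and $t\mapsto\pi_0(S_{\le t})$, and likewise
the superlevel merge trees. So their interleaving distances are at most
$d_I(R,S)$, as noted in~\cite{PCC1}.
\end{rem}

\subsection{The loop diagram}

If linear maps $A\colon P\to Q$ and $B\colon Q\to P$ satisfy $BA=1$, then
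$Q\cong P\oplus\operatorname{im}(1-AB)$. The same computation works with
$\sigma$ in place of $1$.

\begin{lem}[Approximate splitting]\label{lem:split}
Let $A\colon P\to Q$ and $B\colon Q\to P$ be $\varepsilon$-morphisms of modules
with $BA=\sigma$. Then $Q$ is $\varepsilon$-interleaved with $P\oplus K$ for
some module $K$.
\end{lem}

\begin{proof}
The $2\varepsilon$-morphism $C=\sigma-AB$ of $Q$ satisfies $CA=0$ and $BC=0$.
Put
\[
K_t=C(Q_{t-\varepsilon})\subseteq Q_{t+\varepsilon}.
\]
Then $C=A'B'$, where $B'\colon Q\to K$ is the surjection given by $C$ and
$A'\colon K\to Q$ is the inclusion. Both are $\varepsilon$-morphisms. From
$CA=0$ and $BC=0$ we get $B'A=0$ and $BA'=0$. Since $B$ vanishes on $K$, the map
$C$ agrees with $\sigma$ there, that is, $B'A'=\sigma$. Therefore
\[
\begin{pmatrix}A&A'\end{pmatrix}\begin{pmatrix}B\\B'\end{pmatrix}=AB+C=\sigma,
\qquad
\begin{pmatrix}B\\B'\end{pmatrix}\begin{pmatrix}A&A'\end{pmatrix}
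=\begin{pmatrix}\sigma&0\\0&\sigma\end{pmatrix}.\qedhere
\]
\end{proof}

Call a point $(b,d)$ of $\Ext_1$ \emph{long} if $b-d>4\varepsilon$. Fix an
interval decomposition of $E^1(R)$, and let $P$ be the sum of the summands that
correspond to long points. Let $\iota\colon P\to E^1(R)$ and
$\pr\colon E^1(R)\to P$ be the inclusion and the projection.

\begin{lem}[Long loops form an approximate retract]\label{lem:retract}
The $\varepsilon$-morphisms $A=\varphi_*\iota\colon P\to E^1(S)$ and
$B=\pr\,\psi_*\colon E^1(S)\to P$ satisfy $BA=\sigma$.
\end{lem}

\begin{proof}
Every bar of $P$ contains $[0,2\varepsilon]$. So $P_0\to P_t$ is surjective for
$t\ge0$, and $P_{t+2\varepsilon}\to P_{2\varepsilon}$ is injective for $t\le0$.
By naturality, it suffices to check $BA=\sigma$ at $t=0$. Since
$E^1(R)_0=E^1(R)_{2\varepsilon}=H_1(R)$, it is enough to show that $\pr$ kills
$z-\psi_*\varphi_*z$ for every $z\in H_1(R)$.

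Choose $\eta>0$ such that $b-d>4\varepsilon+\eta$ for every long point. Then
$\pr$ kills the class of any cycle whose minimum and maximum heights $s$ and $t$
satisfy $t-s\le4\varepsilon+\eta$. Indeed, this class comes from $E^1(R)_t$ and
maps to zero in $E^1(R)_{-s}$. If it has a nonzero coordinate on the bar
$[b,-d)$, then $b\le t$ and $d\ge s$, so $(b,d)$ is not long.

Subdivide $R$ so that $f$ varies by at most $\eta$ on each edge. For an edge $e$
oriented from $u$ to $v$, consider the singular cycle
\[
\ell_e=e+c_v-\psi\varphi(e)-c_u .
\]
Its heights lie within $2\varepsilon$ of the interval $f(e)$, so $\pr$ kills its
class. Represent $z$ by a cycle $\sum_e\lambda_e e$. In
$\sum_e\lambda_e\ell_e$ the paths $c_v$ cancel, because $\sum_e\lambda_e e$ has
zero boundary. Hence $\sum_e\lambda_e\ell_e$ represents $z-\psi_*\varphi_*z$,
and $\pr$ kills this class.
\end{proof}

\begin{prop}\label{prop:H1}
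There is a partial matching of $\Ext_1(R)$ and $\Ext_1(S)$ that covers all long
points of both diagrams and moves points by at most $\varepsilon$. In particular,
$d_B(\Ext_1(R),\Ext_1(S))\le2\varepsilon$.
\end{prop}

\begin{proof}
By the two lemmas, $E^1(S)$ is $\varepsilon$-interleaved with some $P\oplus K$.
By Theorem~\ref{thm:ast} and $(*)$, every bar of $P$ is matched to an extended
bar of $E^1(S)$. This gives an injection of the long points of $\Ext_1(R)$ into
$\Ext_1(S)$ that moves points by at most $\varepsilon$. Symmetrically, there is
such an injection of the long points of $\Ext_1(S)$ into $\Ext_1(R)$.

On the disjoint union of the two diagrams, counted with multiplicity, draw an
arrow from each long point to its image. At most one arrow enters and at most
one leaves each point, so the components are directed paths and directed cycles.
The cycles have even length, since the arrows alternate between the diagrams.
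Pair off consecutive points in each component, starting from the first point in
the case of a path. Only the last point of a path can be left over. No arrow
leaves it, so it is not long and costs at most $2\varepsilon$.
\end{proof}

\subsection{Conclusion and sharpness}

\begin{thm}\label{thm:main}
For any Reeb graphs $R$ and $S$,
\[
d_\Delta(R,S)\le2\,d_I(R,S),
\]
and $d_B(D(R),D(S))\le d_I(R,S)$ for $D\in\{\Ord_0,\Ext_0,\Rel_1\}$. The same
bounds hold for the Reeb cosheaves of any two constructible $\R$-spaces. The
constants $2$ and $1$ are sharp.
\end{thm}

\begin{proof}
There is nothing to prove if $d_I(R,S)=\infty$. Otherwise, let
$\varepsilon\downarrow d_I(R,S)$ in Propositions~\ref{prop:H0}
and~\ref{prop:H1}. For constructible $\R$-spaces, apply the result to their Reeb
graphs.

To see that $2$ is sharp, let $R$ consist of two edges joining a vertex at height
$-2$ to a vertex at height $2$, and let $S$ be one of these edges. The inclusion
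$S\to R$ and the folding map $R\to S$ preserve heights. Each $x\in R$ is joined
to its folded image through the nearer vertex, by a path with heights within $2$
of $f(x)$. So these maps induce a $1$-interleaving. On the other hand,
$\Ext_1(R)=\{(2,-2)\}$ and $\Ext_1(S)=\varnothing$. Hence
$2\le d_\Delta(R,S)\le2\,d_I(R,S)\le2$.

To see that $1$ is sharp, take a vertex at height $0$ joined to two leaves at
height $-1$ and two leaves at height $1$. Its diagrams $\Ord_0$, $\Ext_0$ and
$\Rel_1$ are $\{(-1,0)\}$, $\{(-1,1)\}$ and $\{(1,0)\}$. Raising all heights by
$1/4$ moves each of them by exactly $1/4$ in $d_B$, while the identity map
induces a $1/4$-interleaving.
\end{proof}

\section{PL--Reeb estimators}\label{sec:pl}

\subsection{Setting}

We use the setting of \cite[Section~4]{PCC1}. Let $X\subset\R^m$ be compact,
with finite intrinsic distance $d_X$, and let $(X,f)$ be constructible. Let
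$\omega_f$ be non-decreasing, with $|f(x)-f(y)|\le\omega_f(d_X(x,y))$ for all
$x,y\in X$. By the Arzel\`a--Ascoli theorem, the $L$-Lipschitz paths
$[0,1]\to X$ form a compact family for each $L$. Hence shortest paths exist, and
closed $d_X$-balls are closed in the Euclidean topology of $X$.

Let $\rho$ be either $d_X$ or the Euclidean distance. Let $S_n\subseteq X$ be a
finite set whose closed $\rho$-balls of radius $\delta>0$ cover $X$. The graph
$\Gamma$ has vertex set $S_n$ and an edge for each pair at $\rho$-distance at
most $2\delta$. Its height function $\hat f$ interpolates $f|_{S_n}$ linearly.
The \emph{PL--Reeb estimator} is $\mathcal F_{(\Gamma,\hat f)}$.

In the intrinsic case, put $r=\delta$. In the Euclidean case, assume that $X$
has reach $\tau>\delta$ and put $r=\tau\arcsin(\delta/\tau)$, read as $\delta$
if $\tau=\infty$. In both cases,
\begin{equation}\label{eq:scales}
\rho(x,y)\le\delta\ \Rightarrow\ d_X(x,y)\le r,\qquad
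\rho(x,y)\le2\delta\ \Rightarrow\ d_X(x,y)\le2r.
\end{equation}
In the Euclidean case this follows from the convexity of $\arcsin$ on $[0,1]$
and the inequality $d_X(x,y)\le2\tau\arcsin(\|x-y\|/(2\tau))$, valid for
$\|x-y\|<2\tau$ \cite[Theorem~1]{BLW}.

\subsection{Stability of the estimators}

\begin{thm}\label{thm:pl}
In both cases,
$d_I\bigl(\mathcal F_{(X,f)},\mathcal F_{(\Gamma,\hat f)}\bigr)\le\omega_f(r)$.
\end{thm}

\begin{proof}
Put $\mu=\omega_f(r)$. Let $N\colon X\to S_n$ select a $\rho$-nearest sample
point. Let $M\colon\Gamma\to X$ fix the vertices and send each open edge to the
midpoint of a chosen shortest path between its ends. These maps need not be
continuous. They have two properties.
\begin{enumerate}
\item[(a)] Each $x\in X$ is joined to $N(x)$ in $X$ by a path with heights
within $\mu$ of $f(x)$.
\item[(b)] For each $p\in\Gamma$, some vertex $v$ is joined to $M(p)$ in $X$,
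and to $p$ in $\Gamma$, by paths with heights within $\mu$ of $\hat f(p)$.
\end{enumerate}
Property (a) follows from \eqref{eq:scales}, and (b) is trivial for a vertex
$p$. If $p$ lies in an open edge, then $\hat f(p)$ lies between $f(M(p))$ and
$f(v)$ for one of the two ends $v$. The half of the shortest path from $M(p)$ to
$v$ has length at most $r$. Its heights are thus within $\mu$ of both $f(M(p))$
and $f(v)$, hence of $\hat f(p)$. In particular $|f(v)-\hat f(p)|\le\mu$, so the
segment from $p$ to $v$ in $\Gamma$ is also as required.

For an open interval $I$, define
\[
\alpha_I[x]=[N(x)]\in\pi_0(\Gamma_{I^\mu}),\qquad
\beta_I[p]=[M(p)]\in\pi_0(X_{I^\mu}).
\]
By (a) and (b), the points $N(x)$ and $M(p)$ do lie over $I^\mu$. The maps are
well defined once we check that the right sides are locally constant in
$x\in X_I$ and $p\in\Gamma_I$. The finitely many closed sample balls that miss
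$x$ also miss a neighbourhood of $x$. For $x'$ in that neighbourhood, both
$N(x')$ and $N(x)$ are within $\rho$-distance $\delta$ of $x$. They are
therefore equal or adjacent, with heights in $I^\mu$, so $[N(x')]=[N(x)]$. The
map $M$ is constant on open edges. A vertex $v\in\Gamma_I$ is joined to the
image of each incident open edge by a path of length at most $r$, which lies in
$X_{I^\mu}$.

Both families are natural, since $N$ and $M$ do not depend on $I$. Both $N$ and
$M$ fix $S_n$, so (a) and (b) give
\[
\beta_{I^\mu}\alpha_I[x]=[N(x)]=[x],\qquad
\alpha_{I^\mu}\beta_I[p]=\alpha_{I^\mu}[v]=[v]=[p].
\]
Thus $(\alpha,\beta)$ is a $\mu$-interleaving.
\end{proof}

This implies \cite[Theorems~4.1 and~4.2]{PCC1}. The intrinsic bound there is a
number $\mu_\delta\ge\omega_f(\delta)$, and the extrinsic bound is
$\omega_f(2r)$.

\section{Conclusions}

All four diagrams of a Reeb graph are controlled by one-parameter algebraic
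stability. For loops, the splitting lemma supplies the interleaving to which that
theorem applies. Matched points move by at most $\varepsilon$ in every diagram,
and the factor $2$ is paid only for discarding loops of height at most
$4\varepsilon$. Together, Theorems~\ref{thm:main} and~\ref{thm:pl} give the
deterministic input for the PL--Reeb confidence regions of~\cite{PCC1}: on the
event that a random sample covers $X$ at radius $\delta$, the estimator is within
$\omega_f(r)$ of the Reeb graph in $d_I$, and within $2\omega_f(r)$ in
$d_\Delta$.

\begin{thebibliography}{CdSGO16}\small

\bibitem[ABC26]{ABC} G.~Ambrosioni, P.~Biran and O.~Cornea.
Approximability for Lagrangian submanifolds. arXiv:2601.12506.

\bibitem[BBF21]{BBF} U.~Bauer, H.~B.~Bjerkevik and B.~Fluhr.
Tight quasi-universality of Reeb graph distances. arXiv:2112.00720.

\bibitem[BGW14]{BGW} U.~Bauer, X.~Ge and Y.~Wang.
Measuring distance between Reeb graphs. \emph{Proc.\ SoCG}, 2014.
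arXiv:1307.2839.

\bibitem[BL15]{BaL} U.~Bauer and M.~Lesnick.
Induced matchings and the algebraic stability of persistence barcodes.
\emph{J.\ Comput.\ Geom.} 6(2) (2015), 162--191.

\bibitem[BMW15]{BMW} U.~Bauer, E.~Munch and Y.~Wang.
Strong equivalence of the interleaving and functional distortion metrics for
Reeb graphs. \emph{Proc.\ SoCG}, 2015. arXiv:1412.6646.

\bibitem[Bje21]{Bje} H.~B.~Bjerkevik.
On the stability of interval decomposable persistence modules.
\emph{Discrete Comput.\ Geom.} 66 (2021), 92--121. arXiv:1609.02086.

\bibitem[BLW19]{BLW} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken.
The reach, metric distortion, geodesic convexity and the variation of tangent
spaces. \emph{J.\ Appl.\ Comput.\ Topol.} 3 (2019), 29--58.

\bibitem[BL18]{BoL} M.~B.~Botnan and M.~Lesnick.
Algebraic stability of zigzag persistence modules.
\emph{Algebr.\ Geom.\ Topol.} 18 (2018), 3133--3204.

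\bibitem[CdSM09]{CdSM} G.~Carlsson, V.~de Silva and D.~Morozov.
Zigzag persistent homology and real-valued functions. \emph{Proc.\ SoCG}, 2009.

\bibitem[CCG+09]{CCGGO} F.~Chazal, D.~Cohen-Steiner, M.~Glisse, L.~J.~Guibas and
S.~Y.~Oudot. Proximity of persistence modules and their diagrams.
\emph{Proc.\ SoCG}, 2009.

\bibitem[CdSGO16]{CdSGO} F.~Chazal, V.~de Silva, M.~Glisse and S.~Oudot.
\emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

\bibitem[CEH09]{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer.
Extending persistence using Poincar\'e and Lefschetz duality.
\emph{Found.\ Comput.\ Math.} 9 (2009), 79--103.

\bibitem[dSMP16]{dSMP} V.~de Silva, E.~Munch and A.~Patel.
Categorified Reeb graphs. \emph{Discrete Comput.\ Geom.} 55 (2016), 854--906.

\bibitem[MD58]{MD} N.~S.~Mendelsohn and A.~L.~Dulmage.
Some generalizations of the problem of distinct representatives.
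\emph{Canad.\ J.\ Math.} 10 (1958), 230--241.

\bibitem[Moy26]{Moy} M.~Moy.
Matrix algebra for persistence modules yields a proof of the isometry theorem.
arXiv:2608.18517.

\bibitem[PCC26a]{PCC1} M.~Pegoraro, A.~Conforti and M.~Carri\`ere.
Building confidence regions for Reeb graphs using the interleaving distance.
arXiv:2607.08458, original version, July 2026.

\bibitem[PCC26b]{PCC2} M.~Pegoraro, A.~Conforti and M.~Carri\`ere.
Revised version of \cite{PCC1}. arXiv:2607.08458.

\bibitem[Ush25]{Ush} M.~Usher.
Filtered cospans and interlevel persistence with boundary conditions.
arXiv:2512.24025.

\end{thebibliography}
\end{document}
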